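\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbT}{\mathbb T}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Eff}{\mathcal E_d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal scaling of MCMC algorithms without preconditioning:\\ compositions of implicit midpoint steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider targets that are products of $d$ copies of a smooth, strongly log-concave density, with scales $i^{-\kappa}$, $\kappa>0$; the derivatives of the potential are assumed to grow at most polynomially. Under the known scaling, an unpreconditioned Metropolised integrator with energy error of order $\nu$ has squared jumps of size $d^{-(2\kappa+1/\nu)}$. We show that random compositions of a bounded number of implicit midpoint steps divide this exponent by $2\kappa+1$, with jumps measured in the worst direction relative to the variance of the target. Conversely, for each $s$ there is a multivariate factor for which no Metropolised composition of $s$ midpoint steps, with lengths drawn independently of the state, has an exponent below $(2\kappa+\frac1{2s+1})/(2\kappa+1)$. The infimum of the worst-case exponents in this class is therefore $2\kappa/(2\kappa+1)$. For $s=2$ we find the exact worst-case exponent for every $\kappa$. All results refer to one transition at stationarity and leave aside the cost of solving the implicit equations.
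\end{abstract}

\section{Introduction}

This paper determines how far Metropolised compositions of the implicit midpoint rule can move on a badly scaled target when no preconditioner is used. The targets are
\begin{equation}\label{eq:target}
\pi(Q)\propto\prod_{i=1}^d\exp(-V(q_i/\lambda_i)),\qquad Q=(q_1,\dots,q_d),\quad q_i\in\bbR^m,
\end{equation}
and the main example is $\lambda_i=i^{-\kappa}$ with $\kappa>0$.

When the scales are equal, the variance of the proposal has to be of order $d^{-1}$ for Random Walk Metropolis (RWM) \cite{RGG97} and $d^{-1/3}$ for MALA \cite{RR98}. For $\lambda_i=i^{-\kappa}$ both algorithms lose a further factor $d^{-2\kappa}$ \cite{BRS09}. Dobson, Sanz-Serna and Zygalakis \cite{DSZ26} unified and extended these laws. If the proposal is one step of a reversible, volume preserving integrator with energy error $O(h^\nu)$, their scaling is
\begin{equation}\label{eq:known}
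h_d^2\asymp d^{-(2\kappa+1/\nu)}.
\end{equation}
Integrators of high order make the term $1/\nu$ as small as desired, but the term $2\kappa$ remains. It is present even in the analysis of MAIMLA \cite{DSZ26,DHK26}, the algorithm based on the implicit midpoint rule, although that rule is linearly stable for all step lengths.

The known remedies use the structure of the target. In \cite[Section~3.3]{DSZ26} the term $2\kappa$ is removed by a mass matrix built from the axes and scales of the factors. Crank--Nicolson proposals exploit a Gaussian reference measure \cite{BRS09,CRSW13}, and their non-Gaussian counterparts are built from the prior \cite{V13,CDPS18,H18}. The benefit of implicit midpoint steps on multiscale targets has been studied through linear stability and experiments in \cite{PP19}. We are not aware of a published scaling result for general non-Gaussian $V$ that reduces the term $2\kappa$ while keeping the unit mass matrix.

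Here the proposal is a composition of $s$ midpoint steps with unit mass matrix, followed by one accept/reject decision. The step lengths may have either sign, may be random and may depend on $d$, but they are independent of the state. Such a sampler uses no information about the axes of the target. Its efficiency $\Eff$ is the squared jumping distance in the worst direction, divided by the variance of the target in that direction. Table~\ref{table} gives the best exponent $\beta$ in $\Eff= d^{-\beta+o(1)}$, in the worst case over smooth, strongly convex $V$ whose derivatives grow at most polynomially. Each entry is supported by a construction and by a lower bound.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Number of steps & Range of $\kappa$ & Optimal exponent\\
\midrule
$s=1$ & $\kappa>0$ & $2\kappa+1/3$\\
$s=2$ & $0<\kappa\le1/6$ & $2\kappa+1/3$\\
$s=2$ & $1/6\le\kappa\le1/2$ & $2/3$\\
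$s=2$ & $\kappa\ge1/2$ & $(6\kappa+1)/(6\kappa+3)$\\
infimum over fixed $s$ & $\kappa>0$ & $2\kappa/(2\kappa+1)$\\
\bottomrule
\end{tabular}
\caption{Worst-case exponents for $\lambda_i=i^{-\kappa}$. The three rows with $s=2$ define the function $\beta_2(\kappa)$. The infimum in the last row is not attained.}
\label{table}
\end{table}

For $\kappa=1$, for instance, the exponent in \eqref{eq:known} is $7/3$ for MAIMLA and exceeds $2$ for every integrator. A second midpoint step brings it down to $7/9$. With more steps it approaches $2/3$, and no fixed number of steps reaches that value.

The construction uses a step forward followed by a step backward of almost the same length $h$. This pair hardly moves the components with $\lambda_i\gg h$ or $\lambda_i\ll h$, so that each range of scales can be updated separately. The lower bound is a quantitative statement in the spirit of the theorem of Ge and Marsden \cite{GM88} on symplectic integrators that conserve energy. We show that a composition with a small energy error must behave, under dilation of its steps, almost like the exact flow. It cannot then move the wide components without moving the narrow ones much further, relative to their widths.

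Several ingredients are borrowed. The Hamiltonian setting is that of \cite{DSZ26}, and random step lengths are a familiar device, see \cite{GLR26}. We use Yoshida's cancellation of leading terms \cite{Y90}, both at $h=0$, as usual, and at $h=\infty$. The use of an ideal of analytic functions to obtain bounds that are uniform in parameters goes back to Bautin \cite{B52}.

Section~\ref{sec:prelim} describes the samplers and the measure of efficiency. The construction is given in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. The longer proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:outlook} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{MCMC algorithms}

We work with potentials that satisfy the following requirement.

\emph{Condition 1.} $V\in C^\infty(\bbR^m)$, $\nabla^2V\ge c_0I_m$ for some $c_0>0$, and each derivative of $V$ grows at most polynomially.

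Write $z=(q,p)$ and $H(z)=\frac12\|p\|^2+V(q)$. Expectations and $L^2$ norms of functions of $z$ refer to the density $\propto e^{-H}$. For $h\in\bbR$, the implicit midpoint step $(q^\star,p^\star)=\Psi_h(q,p)$ is defined by
\[
q^\star-q=\frac h2(p+p^\star),\qquad p^\star-p=-h\nabla V(X),\qquad X=\frac12(q+q^\star).
\]
It is volume preserving and reversible, and $\Psi_h^{-1}=\Psi_{-h}$ \cite{HLW06}. In terms of the angle $\theta=2\arctan(h/2)$, the equations become
\begin{equation}\label{eq:angle}
\begin{gathered}
(1+\cos\theta)(X-q)+(1-\cos\theta)\nabla V(X)=p\sin\theta,\\
q^\star=2X-q,\qquad p^\star=p\cos\theta+(X-q-\nabla V(X))\sin\theta.
\end{gathered}
\end{equation}
The left-hand side of the first equation is a strongly monotone function of $X$, with constant $2\min(1,c_0)$. Hence there is a unique solution for every $\theta\in\bbT=\bbR/2\pi\mathbb Z$. This includes $\theta=\pi$, which corresponds to $h=\infty$ and gives the reflection
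\begin{equation}\label{eq:reflection}
\Psi_\infty(q,p)=(2q_{\min}-q,-p),
\end{equation}
where $q_{\min}$ minimizes $V$. When $V(q)=q^2/2$, the map \eqref{eq:angle} is a rotation through the angle $\theta$.

A \emph{word} is a vector $w=(h_1,\dots,h_s)\in\bbR^s$. We set
\[
\psi_w=\Psi_{h_s}\circ\cdots\circ\Psi_{h_1},\qquad \Delta(z;w)=H(\psi_w(z))-H(z).
\]
The inverse of $\psi_w$ corresponds to the word $w^{-1}=(-h_s,\dots,-h_1)$, and a word may be lengthened by adding zeros. These maps include all diagonally implicit Runge--Kutta methods with nonzero weights that satisfy the usual algebraic condition for symplecticness \cite[Section~VI.4]{HLW06}.

An \emph{$s$-step sampler} is specified by a probability distribution on $\bbR^s$ that is invariant under $w\mapsto\bar w=(h_s,\dots,h_1)$. Given the state $q$, one draws $w$ and $p\sim N(0,I_m)$ independently of each other and of the past. One then computes $(q^\star,p^\star)=\psi_w(q,p)$ and accepts $q^\star$ with probability $\min(1,e^{-\Delta})$. The map $(q,p,w)\mapsto(q^\star,-p^\star,\bar w)$ is an involution that preserves the product of Lebesgue measure and the law of $w$. The chain is therefore reversible with respect to the density $\propto e^{-V}$ \cite{T98}. MAIMLA is the case where $s=1$ and $w$ is deterministic.

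The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $V$ and on the fixed parameters $s,r,\nu,\kappa$, but never on $d$, the word or the sampler.

\subsection{Properties of the energy error}

The kinetic energy changes by $-(q^\star-q)\cdot\nabla V(X)$ in a midpoint step, as noted in \cite{DHK26}. If $x_0=q,x_1,\dots,x_s$ are the successive positions along a word, it follows that
\begin{equation}\label{eq:energy}
\Delta(z;w)=V(x_s)-V(x_0)-\sum_{k=1}^s(x_k-x_{k-1})\cdot\nabla V\Big(\frac{x_{k-1}+x_k}2\Big).
\end{equation}
Any quadratic part of $V$ cancels from the right-hand side. We measure the size of $\Delta$ by the Hellinger distance
\[
\rho(w)=\|1-e^{-\Delta(\cdot\,;w)/2}\|_{L^2}.
\]
Preservation of volume gives $\bbE e^{-\Delta}=1$, so that
\begin{equation}\label{eq:affinity}
\bbE e^{-\Delta/2}=1-\rho(w)^2/2,\qquad \rho(w)\le\sqrt2.
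\end{equation}

\begin{lemma}\label{lem:regular}
Assume Condition 1 and fix $s$. Then $\psi_w$ and $\Delta$ are smooth functions of $(\theta_1,\dots,\theta_s,z)\in\bbT^s\times\bbR^{2m}$. These functions and each of their derivatives are bounded by polynomials in $\|z\|$, uniformly in the angles. Moreover, if $|\Delta(z;w)|\le b(1+\|z\|)^M$ for all $z$, then $\rho(w)\le C_Mb$.
\end{lemma}

\begin{proof}
Strong monotonicity in \eqref{eq:angle} gives $\|X\|\le C(1+\|z\|)$ and a uniform bound for the inverse of the Jacobian with respect to $X$. Repeated implicit differentiation gives the polynomial bounds for one step, and they persist under composition.

For the last claim use $(1-e^{-\Delta/2})^2\le\frac14\Delta^2(1+e^{-\Delta})$. Clearly $\bbE\Delta^2\le C_Mb^2$. The change of variables $z\mapsto\psi_w(z)$ gives
\[
\bbE(\Delta^2e^{-\Delta})\le b^2\,\bbE\big(1+\|\psi_{w^{-1}}(z)\|\big)^{2M}\le C_Mb^2.\qedhere
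\]
\end{proof}

\subsection{Scaled products and the squared jumping distance}

When a sampler is applied to \eqref{eq:target}, the same word acts on all the factors. In the variables $(q_i/\lambda_i,p_i)$, the $i$-th factor is transformed by the map $\psi_{w/\lambda_i}$ of the unscaled potential. At stationarity and for a given $w$, the total energy error $\Delta_d$ is thus a sum of $d$ independent terms. Let $A(w)$ be the expected acceptance probability given $w$, and put
\[
Z(w)=\sum_{i=1}^d\rho(w/\lambda_i)^2.
\]
The next lemma is the standard comparison between the Hellinger and total variation distances.

\begin{lemma}\label{lem:accept}
For every word, $1-\sqrt{Z(w)}\le A(w)\le e^{-Z(w)/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:affinity} and independence, $1-Z/2\le\bbE e^{-\Delta_d/2}\le e^{-Z/2}$. The upper bound follows from $\min(1,e^{-x})\le e^{-x/2}$. Since $\bbE e^{-\Delta_d}=1$,
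\[
1-A=\tfrac12\bbE|1-e^{-\Delta_d}|\le\tfrac12\|1-e^{-\Delta_d/2}\|_{L^2}\|1+e^{-\Delta_d/2}\|_{L^2}\le\sqrt Z.\qedhere
\]
\end{proof}

Let $Q\sim\pi$ and let $Q'$ be the next state of the chain. The efficiency is
\begin{equation}\label{eq:eff}
\Eff=\inf_{u\in\bbR^{md}\setminus\{0\}}\frac{\bbE\big(u\cdot(Q'-Q)\big)^2}{{\rm Var}(u\cdot Q)}.
\end{equation}
Thus $1-\Eff/2$ is the largest lag-one autocorrelation of a linear observable, and the spectral gap is at most $\Eff/2$. Rotating or translating the target does not change $\Eff$. Under the scaling \eqref{eq:known} the first factor moves by $O(h_d)$, so that $\Eff=O(d^{-(2\kappa+1/\nu)})$.

\section{Better scaling with nearly cancelling steps}\label{sec:upper}

\subsection{Two families of words}

For odd $\nu\ge3$, let $v_\nu$ be Yoshida's triple jump composition of order $\nu-1$ based on the midpoint rule; see \cite{Y90} or \cite[Section~II.4]{HLW06}. It has $3^{(\nu-3)/2}$ entries, which add up to one, and $\psi_{tv_\nu}$ agrees with the exact flow at time $t$ up to $O(t^\nu)$. In particular, $v_3=(1)$.

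The second family depends on $\epsilon\in[0,1]$. With commas denoting concatenation, it is defined by
\begin{equation}\label{eq:words}
w_1(\epsilon)=(1+\epsilon,\,-1),\qquad
w_{r+1}(\epsilon)=\big(2^{1/r}w_r(\epsilon),\ 2^{1/r}w_r(\epsilon),\ w_r(\epsilon)^{-1}\big).
\end{equation}
The word $w_r(\epsilon)$ has $2\cdot3^{r-1}$ entries. Their sum is $\gamma_r\epsilon$, where $\gamma_r=\prod_{k=1}^{r-1}(2^{1+1/k}-1)\ge1$.

\begin{lemma}\label{lem:words}
Assume Condition 1. For the word $tv_\nu$ with $0<t\le1$,
\[
\rho(tv_\nu)\le Ct^\nu,\qquad\|q^\star-q-tp\|_{L^2}\le Ct^2.
\]
For the word $tw_r(\epsilon)$ with $0\le\epsilon\le1$,
\[
\rho(tw_r(\epsilon))\le C\epsilon\min(t,t^{-r})\quad(t>0),\qquad
\|q^\star-q-\gamma_r\epsilon tp\|_{L^2}\le C\epsilon t^2\quad(0<t\le1).
\]
\end{lemma}

The proof is in Section~\ref{sec:proofs}. The important feature is the decay as $t\to\infty$. Factors that are much narrower than the steps are almost frozen, and they contribute little to the probability of rejection.

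\subsection{A general scaling result}

For scales $\lambda_1\ge\dots\ge\lambda_d>0$ and $1\le n\le d$, define
\[
B_n=n+\sum_{j=n+1}^d\Big(\frac{\lambda_j}{\lambda_n}\Big)^{2r},\qquad
D_n=\Big(\sum_{j=1}^d\Big(\frac{\lambda_n}{\lambda_j}\Big)^{2\nu}\Big)^{1/\nu}.
\]

\begin{theorem}\label{th:upper}
Assume Condition 1, and fix an integer $r\ge1$ and an odd $\nu\ge3$. There is a constant $c>0$, independent of $d$, $n$ and the scales, with the following properties.
\begin{enumerate}
\item[(i)] There is a sampler with $3^{(\nu-3)/2}$ steps for which $\Eff\ge c/D_1$.
\item[(ii)] For each $n$, there is a sampler with $\max(2\cdot3^{r-1},3^{(\nu-3)/2})$ steps for which
\[
\Eff\ge\frac c{\max(B_n,D_n)}.
\]
\end{enumerate}
\end{theorem}

Part (i) is the scaling of \cite{DSZ26}, expressed in terms of \eqref{eq:eff}. The improvement is part (ii), and its idea is as follows. Half of the transitions use $v_\nu$ with the usual short step, which serves the factors $i\ge n$ with efficiency at least $c/D_n$. The other half choose a dyadic range among the $n$ largest scales and apply $w_r(\epsilon)$ at that scale. If effectively $N$ factors respond, we take $\epsilon^2\asymp1/N$ and choose that range with probability proportional to $N$. The values of $N$ add up to $O(B_n)$, so each of the first $n$ factors is served with efficiency at least $c/B_n$. The details are in Section~\ref{sec:proofs}.

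\begin{corollary}\label{cor:upper}
Assume Condition 1.
\begin{enumerate}
\item[(a)] For arbitrary scales, there is a two-step sampler with $\Eff\ge c/d$, where $c$ depends only on $V$.
\item[(b)] Let $\lambda_i=i^{-\kappa}$, $\kappa>0$, and let $\nu\ge3$ be odd. There are samplers, with a number of steps that depends only on $\kappa$ and $\nu$, such that
\[
\Eff\ge c\,d^{-(2\kappa+1/\nu)/(2\kappa+1)}.
\]
\item[(c)] For the same scales, one step achieves $\Eff\ge cd^{-(2\kappa+1/3)}$. Two steps achieve $\Eff\ge cd^{-\beta_2(\kappa)}$ if $\kappa\ne1/2$, and $\Eff\ge cd^{-2/3}/\log(2d)$ if $\kappa=1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), order the scales and take $r=1$, $\nu=3$, $n=d$. Then $B_d=d$ and $D_d\le d^{1/3}$.

For the power law, $D_n\le(d/n)^{2\kappa}d^{1/\nu}$. If $2rκ>1$, then $B_n\le Cn$. Choosing such an $r$ and $n=\lceil d^{(2\kappa+1/\nu)/(2\kappa+1)}\rceil$ proves (b).

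In (c) take $r=1$ and $\nu=3$. Theorem~\ref{th:upper}(i) covers one step, and also two steps when $\kappa\le1/6$. The proof of (b) covers $\kappa>1/2$. For $1/6<\kappa\le1/2$ choose $n=\lceil d^{1-1/(6\kappa)}\rceil$, so that $D_n\le d^{2/3}$. If $\kappa<1/2$, then $B_n\le n+Cn^{2\kappa}d^{1-2\kappa}\le Cd^{2/3}$. If $\kappa=1/2$, then $B_n\le n(1+\log d)$.
\end{proof}

By (a), two unpreconditioned midpoint steps match the scaling of perfectly preconditioned RWM, however widely the scales are spread. By (c), they improve on it for every power law.

\section{A lower bound for all compositions}\label{sec:lower}

A word may mix lengths of very different sizes, and it may contain cancellations of high order that depend on $d$. The next result shows that none of this lowers the exponent to $2\kappa/(2\kappa+1)$.

\begin{theorem}\label{th:lower}
For every $s\ge1$ there exist $m$ and a real-analytic potential $V$ on $\bbR^m$, satisfying Condition~1 and $\frac12I_m\le\nabla^2V\le2I_m$, with the following property. For every $\kappa>0$ there is a constant $C$ such that, for $\lambda_i=i^{-\kappa}$, every $d$ and every $s$-step sampler,
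\[
\Eff\le C\,d^{-\beta},\qquad\beta=\frac{2\kappa+\frac1{2s+1}}{2\kappa+1}.
\]
For $s=1$ the bound holds with $\beta=2\kappa+1/3$, and for $s=2$ it holds with $\beta=\beta_2(\kappa)$.
\end{theorem}

The potential does not depend on $d$, $\kappa$ or the sampler, and the same bounds hold for the spectral gap. Theorem~\ref{th:lower} and Corollary~\ref{cor:upper} together establish Table~\ref{table}.

One coordinate of the factor will be an independent standard Gaussian. A word rotates it through the angle $\Theta=\theta_1+\dots+\theta_s$, where $\theta_k=2\arctan(h_k/2)$. Its root mean square displacement is therefore
\[
J(w)=|e^{\ii\Theta}-1|.
\]
The other coordinates are there to produce energy errors. We compare $J$ with the first of the functions
\[
G(w)=\sum_{k=1}^s\frac{h_k}{(1+h_k^2/4)^{2s+1}},\qquad
R(w)=G(w)-\frac{d}{dt}G(tw)\Big|_{t=1}.
\]

\begin{lemma}\label{lem:rigid}
For every $s$ there is a real-analytic potential of the form $V(x,y)=x^2/2+\tilde V(y)$, $x\in\bbR$, satisfying Condition 1 and $\frac12I_m\le\nabla^2V\le2I_m$, such that for all $w\in\bbR^s$:
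\begin{enumerate}
\item[(a)] $J(w)\le|G(w)|+C\rho(w)$.
\item[(b)] $|R(w)|\le C\rho(w)$.
\item[(c)] $|G(w)|\le C\rho(w)^{1/(2s+1)}$.
\item[(d)] If $s=1$, then $J(w)^3\le C\rho(w)$.
\item[(e)] If $s=2$, then $|G(w)|\le C\rho(w)^{1/3}$. In addition, there is a constant $h_*>0$ such that $|G(w)|\le C\rho(w)$ whenever $\max_k|h_k|>h_*$.
\end{enumerate}
\end{lemma}

Part (b) says that $G(tw)$ is nearly linear in $t$ as long as the energy errors are small. If a word is to be accepted, the errors of the factors with index of order $n$ must be $O(n^{-1/2})$ on average. For the narrowest factors, (c) then gives $|G|=O(d^{-1/(2\nu)})$ with $\nu=2s+1$. Carrying this back to the index $n$ by means of (b), and then using (a), suggests
\[
J\lesssim(n/d)^\kappa d^{-1/(2\nu)}+n^{-1/2}.
\]
These are the same two terms that were balanced in Corollary~\ref{cor:upper}(b). The next section makes this argument precise.

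\section{Missing proofs}\label{sec:proofs}

\subsection{The construction}

\emph{Proof of Lemma~\ref{lem:words}.}
For $tv_\nu$, the energy error vanishes to order $\nu$ at $t=0$, and $q^\star-q-tp$ vanishes to order two. Taylor's formula and Lemma~\ref{lem:regular} give the first two bounds.

For the second family we use the following form of Taylor's formula. If $f$ is smooth on $[0,1]^2$, $f(x,0)=0$, and $\partial_x^jf(0,\epsilon)=0$ for $j<k$, then
\begin{equation}\label{eq:taylor}
|f(x,\epsilon)|\le\epsilon x^k\sup|\partial_\epsilon\partial_x^kf|.
\end{equation}
By induction, $\psi_{tw_r(0)}$ is the identity for all $t$. For $t\le1$, apply \eqref{eq:taylor} with $x=t$ to $\Delta$, with $k=1$, and to $q^\star-q-\gamma_r\epsilon tp$, with $k=2$. By Lemma~\ref{lem:regular} the suprema grow at most polynomially in $z$, and both bounds for $t\le1$ follow.

For $t\ge1$ put $x=1/t$. Each entry $a$ of $w_r(\epsilon)$ is a nonzero constant, possibly multiplied by $1+\epsilon$. Modulo $2\pi$, the angle of the step $ta$ equals $\pi-2\arctan(2x/a)$, a smooth function of $(x,\epsilon)\in[0,1]^2$. Hence $\psi_{tw_r(\epsilon)}$ is smooth up to $x=0$. We claim that
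\[
\psi_{tw_r(\epsilon)}(z)=z+x^rF_r(z,\epsilon)+O(x^{r+1})
\]
locally uniformly, for some smooth $F_r$. For $r=1$ this holds because the reflection \eqref{eq:reflection} is an involution. If it holds for $r$, the three parts of $w_{r+1}$ in \eqref{eq:words} contribute $\frac12F_r$, $\frac12F_r$ and $-F_r$ to the coefficient of $x^r$. They cancel, and the claim follows for $r+1$.

Thus $\Delta$ vanishes to order $r$ at $x=0$. Now \eqref{eq:taylor} and Lemma~\ref{lem:regular} give $\rho\le C\epsilon t^{-r}$. \qed

\bigskip
\emph{Proof of Theorem~\ref{th:upper}.}
We first bound the contribution of a single word $w$ with $Z(w)\le1/4$. Let $\delta_i=(q_i^\star-q_i)/\lambda_i$. Suppose that, for all $i$ in a set $I$,
\[
\delta_i=a_ip_i+\xi_i,\qquad\|\xi_i\|_{L^2}\le a_i/100,
\]
with constants $a_i>0$. We claim that, for every $u=(u_1,\dots,u_d)$,
\begin{equation}\label{eq:jump}
\bbE\big[(u\cdot(Q'-Q))^2\mid w\big]\ge\frac{\sigma^2}{400},\qquad
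\sigma^2=\sum_{i\in I}a_i^2\lambda_i^2\|u_i\|^2.
\end{equation}
We may assume $\sigma>0$. Write $u\cdot(Q^\star-Q)=Y_1+Y_2+Y_3$, where
\[
Y_1=\sum_{i\in I}a_i\lambda_i\,u_i\cdot p_i,\qquad
Y_2=\sum_{i\in I}\lambda_i\,u_i\cdot(\xi_i-\bbE\xi_i).
\]
Then $Y_1\sim N(0,\sigma^2)$, the remainder $Y_3$ is independent of $Y_1$, and $\bbE Y_2^2\le10^{-4}\sigma^2$ by independence of the factors. Consequently
\[
\bbP(|Y_1+Y_3|\le\sigma/5)\le0.16,\qquad\bbP(|Y_2|>\sigma/10)\le0.01.
\]
The proposed jump exceeds $\sigma/10$ in absolute value with probability at least $3/4$. By Lemma~\ref{lem:accept}, acceptance has probability at least $1/2$. Both events occur with probability at least $1/4$, which proves \eqref{eq:jump}.

Fix $\tau\in(0,1]$ with $C\tau\le1/100$, where $C$ is the constant in Lemma~\ref{lem:words}.

\emph{The short word.} Let $h=\tau(\sum_j\lambda_j^{-2\nu})^{-1/(2\nu)}$. Then $h/\lambda_i\le\tau$ for all $i$, and $Z(hv_\nu)\le C^2\tau^{2\nu}\le1/4$. Hence \eqref{eq:jump} applies to $hv_\nu$ with $I=\{1,\dots,d\}$ and
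\[
a_i^2=h^2/\lambda_i^2=\tau^2/D_i.
\]
The sequence $D_i$ is nonincreasing, and
\begin{equation}\label{eq:var}
{\rm Var}(u\cdot Q)\le C\sum_{i=1}^d\lambda_i^2\|u_i\|^2.
\end{equation}
Since $v_\nu$ is palindromic, the word $hv_\nu$ alone defines a sampler. This proves (i).

\emph{The cancelling words.} For integers $b\ge0$ let
\[
I_b=\{i\le n:2^b\lambda_n\le\lambda_i<2^{b+1}\lambda_n\},
\]
and keep only those $b$ for which $I_b$ is not empty. Put
\[
t_{bj}=\frac{\tau2^b\lambda_n}{\lambda_j},\qquad
N_b=\sum_{j=1}^d\min(t_{bj},t_{bj}^{-r})^2,\qquad
\epsilon_b=\frac{\tau}{2\sqrt{N_b}}.
\]
For $i\in I_b$ we have $\tau/2<t_{bi}\le\tau$. In particular $N_b\ge\tau^2/4$ and $\epsilon_b\le1$. By Lemma~\ref{lem:words}, the word $\tau2^b\lambda_nw_r(\epsilon_b)$ has $Z\le C^2\epsilon_b^2N_b\le1/4$. It satisfies \eqref{eq:jump} with $I=I_b$ and
\[
a_i^2=(\gamma_r\epsilon_bt_{bi})^2\ge\frac{\tau^4}{16N_b}.
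\]
For each $j$, summing geometric series gives
\[
\sum_{b\ge0}\min(t_{bj},t_{bj}^{-r})^2\le C\min\big(1,(\lambda_j/\lambda_n)^{2r}\big).
\]
Therefore $N=\sum_bN_b\le CB_n$.

\emph{The sampler.} Choose the short word with probability $1/2$ and the $b$-th cancelling word with probability $N_b/(2N)$. Pad the chosen word with zeros if necessary, and reverse its order with probability $1/2$. Counting only the words that were not reversed, we obtain
\[
\bbE(u\cdot(Q'-Q))^2\ge\frac c{B_n}\sum_{i\le n}\lambda_i^2\|u_i\|^2+\frac c{D_n}\sum_{i>n}\lambda_i^2\|u_i\|^2.
\]
Together with \eqref{eq:var}, this proves (ii). \qed

\subsection{The lower bound}

We use two facts from algebra. The ring $\mathcal O$ of germs of real-analytic functions at a point of $\bbR^s$ is a Noetherian local ring \cite{R93}; its maximal ideal $\mathfrak m$ consists of the germs that vanish at the point. By Krull's intersection theorem \cite[Chapter~10]{AM69}, every ideal $\mathcal I$ of $\mathcal O$ satisfies
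\begin{equation}\label{eq:krull}
\mathcal I=\bigcap_{K\ge1}(\mathcal I+\mathfrak m^K).
\end{equation}

\emph{Proof of Lemma~\ref{lem:rigid}.}

\emph{Step 1: choice of the potential.} Let $U(y)=\sin y+\cos y$, so that $|U^{(\ell)}(0)|=1$ for every $\ell$. Consider the univariate potentials
\[
V_\eta(y)=y^2/2+\eta U(y),\qquad|\eta|\le1/4,
\]
which satisfy $1/2\le V_\eta''\le2$. Denote their energy errors by $\Delta(\theta,z,\eta)$, with $\theta\in\bbT^s$ and $z\in\bbR^2$. By \eqref{eq:angle} and the implicit function theorem, this function is real-analytic in all its variables. It vanishes for $\eta=0$. For a multi-index $\alpha$, put
\[
E_\alpha(\theta)=\partial_z^\alpha\partial_\eta\Delta(\theta,0,0).
\]
We show that these derivatives are controlled, uniformly in $\theta$, by the energy errors at finitely many values of $\eta$.

Fix $\theta^0\in\bbT^s$. Let $\mathcal I$ be the ideal generated by the germs at $\theta^0$ of all the functions
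\[
F_{\eta,\chi}(\theta)=\int\chi(z)\Delta(\theta,z,\eta)\,dz,
\]
where $0<\eta\le1/4$ and $\chi$ is smooth and supported in the unit disc. Take a mollifier $\chi_\eta$ of width $\eta$, and set $\chi=\eta^{-1}(-\partial_z)^\alpha\chi_\eta$. As $\eta\to0$, the functions $F_{\eta,\chi}$ converge to $E_\alpha$ together with all their derivatives.

The space $\mathcal O/\mathfrak m^K$ of Taylor polynomials has finite dimension, so the image of $\mathcal I$ in it is closed. Hence $E_\alpha\in\mathcal I+\mathfrak m^K$ for every $K$, and $E_\alpha\in\mathcal I$ by \eqref{eq:krull}. In a neighbourhood of $\theta^0$, the function $E_\alpha$ is thus a finite combination of functions $F_{\eta,\chi}$ with bounded coefficients. Since $\bbT^s$ is compact, there is a finite set $\mathcal N\subset(0,1/4]$ such that
\begin{equation}\label{eq:finite}
|E_\alpha(\theta)|\le C\sum_{\eta\in\mathcal N}\int_{\|z\|\le1}|\Delta(\theta,z,\eta)|\,dz,\qquad\theta\in\bbT^s,\quad|\alpha|\le4s+6.
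\end{equation}

Define $V(x,y)=x^2/2+\sum_{\eta\in\mathcal N}V_\eta(y_\eta)$. By \eqref{eq:affinity} and independence, the value of $\rho(w)$ for $V$ is at least its value for each $V_\eta$. For $\|z\|\le1$, the energy errors are bounded uniformly in $\theta$, so $|1-e^{-\Delta/2}|\ge c|\Delta|$ there. The densities are also bounded below on that disc. The right-hand side of \eqref{eq:finite} is therefore at most $C\rho(w)$.

\emph{Step 2: a quadrature rule.} Given $w$, put
\[
\Theta_k=\theta_1+\dots+\theta_k,\qquad
\phi_k=\Theta_{k-1}+\theta_k/2,\qquad
W_{\ell,k}=2\sin(\theta_k/2)\cos^{\ell-1}(\theta_k/2),
\]
with $\Theta_0=0$, and define
\[
L_\ell(g)=g(\Theta)-g(0)-\sum_{k=1}^sW_{\ell,k}\,g'(\phi_k),\qquad
G_\ell=\sum_{k=1}^sW_{\ell,k}.
\]
Since $W_{\ell,k}=h_k(1+h_k^2/4)^{-\ell/2}$, we have, with $\ell_0=4s+2$,
\begin{equation}\label{eq:GR}
G=G_{\ell_0},\qquad R=\ell_0(G_{\ell_0}-G_{\ell_0+2}).
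\end{equation}

The derivative $\partial_\eta\Delta(\theta,z,0)$ equals the right-hand side of \eqref{eq:energy} with $U$ in place of $V$, evaluated along the trajectory of the Gaussian potential. That trajectory is linear in $z$. For $z=(\cos a,-\sin a)$ it is $x_k=\cos(a+\Theta_k)$, so that
\[
\frac{x_{k-1}+x_k}2=\cos\frac{\theta_k}2\,\cos(a+\phi_k),\qquad
x_k-x_{k-1}=-2\sin\frac{\theta_k}2\,\sin(a+\phi_k).
\]
At this point $z$, the homogeneous part of degree $\ell\ge1$ of $\partial_\eta\Delta(\theta,\cdot\,,0)$ therefore has the value
\[
\frac{U^{(\ell)}(0)}{\ell!}\,L_\ell\big(\cos^\ell(a+\cdot)\big).
\]
By Step 1, this is $O(\rho)$ uniformly in $a$ for $\ell\le4s+6$, where $\rho=\rho(w)$. Taking Fourier coefficients in $a$ yields
\begin{equation}\label{eq:quadrature}
|L_\ell(e^{\ii j\,\cdot})|\le C\rho,\qquad1\le\ell\le4s+6,\quad|j|\le\ell,\quad j\equiv\ell\pmod2.
\end{equation}

For $s=1$ and the function $y^3$, the right-hand side of \eqref{eq:energy} is $(x_1-x_0)^3/4$. Its maximum over $a$ is $J^3/4$, and this proves (d).

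\emph{Step 3: proof of (a) and (b).} Consider the list of $2s+2$ nodes that contains $1$, $e^{2\ii\Theta}$, and each $e^{2\ii\phi_k}$ twice. At most $s+2$ of them are distinct. Some ray from the origin therefore makes an angle of at least $\pi/(s+2)$ with all of them. Take the branch of the logarithm on the complement of that ray with $\log1=0$, and put
\[
\tilde\Theta=\frac1{2\ii}\log e^{2\ii\Theta}.
\]
Then $|\tilde\Theta|<\pi$ and $\tilde\Theta\equiv\Theta\pmod\pi$.

Let $P_1$ and $P_2$ be the Hermite interpolants, of degree at most $2s+1$, of $(2\ii)^{-1}\log\zeta$ and $\exp(-\frac12\log\zeta)$ at this list. Their coefficients are bounded in terms of $s$ alone. To see this, express the divided differences in Newton's formula as Cauchy integrals. For the contour, take the boundary of the part of the annulus $1/2<|\zeta|<2$ that makes an angle greater than $\pi/(2s+4)$ with the ray. Both functions are bounded on this contour, and its distance from the nodes is bounded below in terms of $s$.

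The function $g(x)=P_1(e^{2\ii x})$ has even frequencies between $0$ and $\ell_0$. It satisfies $g'(\phi_k)=1$ and $g(\Theta)-g(0)=\tilde\Theta$. By \eqref{eq:quadrature},
\begin{equation}\label{eq:radial}
|\tilde\Theta-G_\ell|\le C\rho,\qquad\ell=\ell_0,\ \ell_0+2,\ \ell_0+4.
\end{equation}
In view of \eqref{eq:GR}, this proves (b).

The function $g(x)=e^{\ii x}P_2(e^{2\ii x})$ has odd frequencies between $1$ and $\ell_0+1$. It satisfies $g'(\phi_k)=0$, $g(0)=1$ and $g(\Theta)=e^{\ii(\Theta-\tilde\Theta)}$. Applying \eqref{eq:quadrature} with $\ell=\ell_0+1$ gives $|e^{\ii\Theta}-e^{\ii\tilde\Theta}|\le C\rho$. Hence $J\le|\tilde\Theta|+C\rho$, and (a) follows from \eqref{eq:radial}.

\emph{Step 4: proof of (c).} Let $f(x)=\prod_{k=1}^s\sin^2(x-\phi_k)$. Write $f=\bar f+g'$, where $\bar f\in[0,1]$ is the mean of $f$ and $g$ is a trigonometric polynomial with bounded coefficients and even frequencies of modulus at most $2s$. Then $g(\tilde\Theta)=g(\Theta)$ and $g'(\phi_k)=-\bar f$. By \eqref{eq:quadrature} and \eqref{eq:radial},
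\[
\Big|\int_0^{\tilde\Theta}f(x)\,dx\Big|=\big|\bar f(\tilde\Theta-G)+L_{\ell_0}(g)\big|\le C\rho.
\]
The interval of integration has length less than $\pi$. On at least half of it, the distance from $x$ to every set $\phi_k+\pi\mathbb Z$ is at least $|\tilde\Theta|/(4s)$, and there $f\ge c|\tilde\Theta|^{2s}$. Since $f\ge0$, we obtain $|\tilde\Theta|^{2s+1}\le C\rho$. Part (c) follows from \eqref{eq:radial} and $\rho\le\sqrt2$.

\emph{Step 5: proof of (e).} Let $s=2$, $g_k=W_{\ell_0,k}$ and $y_k=\sin^2(\theta_k/2)$. Then $G=g_1+g_2$, $g_k^2\le4y_k$ and $W_{\ell+2,k}=(1-y_k)W_{\ell,k}$. First and second differences in \eqref{eq:radial} show that
\[
S_1=g_1y_1+g_2y_2=O(\rho),\qquad S_2=g_1y_1^2+g_2y_2^2=O(\rho).
\]
These relations, $G$ and $J$ are symmetric in the two indices, so we may assume $y_1\le y_2$.

Near $\theta_k=0$, $g_k$ is an odd, invertible, analytic function of $\theta_k$. Thus $g_ky_k=\Phi(g_k)$ for an odd analytic function $\Phi(x)=x^3/4+O(x^5)$. Choose $y_*\in(0,1)$ so small that, for $y_k\le y_*$, this representation holds and $\Phi'(x)\ge x^2/2$ on the corresponding interval. There are three cases.
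\begin{itemize}
\item If $y_2\le y_*$, then $|S_1|=|\Phi(g_1)-\Phi(-g_2)|\ge|g_1^3+g_2^3|/6\ge|G|^3/24$.
\item If $y_2>y_*$ and $y_1\ge y_2/2$, the identity $y_1y_2G=(y_1+y_2)S_1-S_2$ gives $|G|\le C\rho$.
\item If $y_2>y_*$ and $y_1<y_2/2$, the identity $g_2y_2(y_2-y_1)=S_2-y_1S_1$ gives $|g_2|\le C\rho$. Then $|g_1|^3\le4|g_1|y_1\le C\rho$. Suppose that $\rho\to0$ along a sequence of words in this case. We would have $|\theta_2|\to\pi$ and $\theta_1\to0$, hence $G\to0$ and $J\to2$, in contradiction with (a). So $\rho\ge c$, and again $|G|\le C\rho$.
\end{itemize}
This proves (e), with $h_*$ defined by $h_*^2/(4+h_*^2)=y_*$. \qed

\bigskip
\emph{Proof of Theorem~\ref{th:lower}.}
Take $V$ from Lemma~\ref{lem:rigid}. Since $\Eff\le4$, we may assume that $d$ is large. For a word $w$, write
\[
t_j=j^\kappa,\qquad\rho_j=\rho(t_jw),\qquad J_j=J(t_jw),\qquad Z=\sum_{j=1}^d\rho_j^2.
\]
The Gaussian coordinate of the $i$-th factor has no energy error. Given $w$, its proposed displacement is therefore independent of the accept/reject decision. Choosing this coordinate in \eqref{eq:eff} and using Lemma~\ref{lem:accept}, we find
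\begin{equation}\label{eq:master}
\Eff\le\bbE_w\big(J_i^2e^{-Z/2}\big),\qquad i=1,\dots,d,
\end{equation}
where $\bbE_w$ averages over the word. For each word there is an index $j^*\in(d/2,d]$ with $\rho_{j^*}^2\le2Z/d$.

\emph{The general bound.} Put $\nu=2s+1$ if $s\ne2$, and $\nu=3$ if $s=2$. By parts (c) and (e) of Lemma~\ref{lem:rigid}, $|G|\le C\rho^{1/\nu}$. Let
\[
\beta=\frac{2\kappa+1/\nu}{2\kappa+1}<1,\qquad n=\lceil d^\beta\rceil,
\]
so that $2n\le d/2$ for large $d$. Let $n<i\le2n$. The derivative of $G(tw)/t$ is $-R(tw)/t^2$, and hence
\begin{equation}\label{eq:transport}
G(t_iw)=\frac{t_i}{t_{j^*}}\,G(t_{j^*}w)+t_i\int_{t_i}^{t_{j^*}}\frac{R(tw)}{t^2}\,dt.
\end{equation}
The first term is at most $C(n/d)^\kappa(Z/d)^{1/(2\nu)}$ in absolute value.

To bound the integral, note that $R(tw)=\sum_k\varphi(th_k)$ with
\[
\varphi(x)=\frac{\ell_0}4\,x^3(1+x^2/4)^{-\ell_0/2-1}.
\]
Since $x\varphi'(x)$ is bounded, $|t\,\partial_tR(tw)|\le C$ uniformly in $w$. With Lemma~\ref{lem:rigid}(b), this gives
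\[
|R(tw)|\le C(\rho_j+1/j),\qquad t_j\le t\le t_{j+1}.
\]
The weights $\omega_j=t_i(1/t_j-1/t_{j+1})$, $i\le j<j^*$, satisfy $\sum_j\omega_j\le1$ and $\omega_j\le\kappa/n$. By the Cauchy--Schwarz inequality, the second term in \eqref{eq:transport} is bounded in absolute value by
\[
C\sum_j\omega_j(\rho_j+1/j)\le C\big(\sqrt{Z/n}+1/n\big).
\]
We now apply Lemma~\ref{lem:rigid}(a), square, and average over $i$:
\[
\frac1n\sum_{i=n+1}^{2n}J_i^2\le C\Big(\Big(\frac nd\Big)^{2\kappa}\Big(\frac Zd\Big)^{1/\nu}+\frac{Z+1}n\Big)\le C(1+Z)\,d^{-\beta}.
\]
This holds for every word, and $(1+Z)e^{-Z/2}$ is bounded. Averaging \eqref{eq:master} over the same indices gives $\Eff\le Cd^{-\beta}$. This proves the general bound, and also the bound for $s=2$ when $\kappa\ge1/2$.

\emph{Two steps, $\kappa<1/2$.} For two steps,
\[
J(tw)=\frac{t\,|h_1+h_2|}{\sqrt{(1+t^2h_1^2/4)(1+t^2h_2^2/4)}},
\]
so $tJ(tw)$ is nondecreasing in $t$. Let $i\le d/2$. We apply parts (a) and (e) of Lemma~\ref{lem:rigid} to the word $t_{j^*}w$. If $t_{j^*}\max_k|h_k|\le h_*$, the formula above gives
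\[
J_i\le C\frac{t_i}{t_{j^*}}J_{j^*}\le C\frac{t_i}{t_{j^*}}\rho_{j^*}^{1/3}.
\]
Otherwise, $J_i\le(t_{j^*}/t_i)J_{j^*}\le C(t_{j^*}/t_i)\rho_{j^*}$. Inserting both bounds in \eqref{eq:master}, we obtain
\[
\Eff\le C\big((i/d)^{2\kappa}d^{-1/3}+(d/i)^{2\kappa}d^{-1}\big).
\]
For $\kappa\le1/6$, the choice $i=1$ gives $Cd^{-(2\kappa+1/3)}$. For $1/6<\kappa<1/2$, the choice $i=\lceil d^{1-1/(6\kappa)}\rceil$ gives $Cd^{-2/3}$.

\emph{One step.} For $w=(h)$ we have $J_j\asymp\min(|h|t_j,1)$. Lemma~\ref{lem:rigid}(d), applied to the indices $j>d/2$, gives $Z\ge cd\min(h^6d^{6\kappa},1)$. If $|h|d^\kappa\ge1$, then $J_1^2e^{-Z/2}\le4e^{-cd}$. Otherwise,
\[
J_1^2e^{-Z/2}\le h^2\exp(-ch^6d^{6\kappa+1})\le Cd^{-(2\kappa+1/3)}.
\]
The case $i=1$ of \eqref{eq:master} completes the proof. \qed

\section{Outlook}\label{sec:outlook}

The results quantify the value of a preconditioner for this class of algorithms. With the mass matrix of \cite{DSZ26}, the exponent is $1/\nu$ and tends to zero as the order grows. Without it, \eqref{eq:known} suggests a loss of $d^{2\kappa}$. For compositions of a large but fixed number of midpoint steps, the worst-case loss is instead $d^{2\kappa/(2\kappa+1)}$, up to an arbitrarily small power of $d$. This is less than $d$ for every $\kappa$.

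Two limitations concern the construction. First, we have counted implicit steps. A long step requires the solution of an ill-conditioned convex problem, so the gain in computing time depends on the available solver. Second, Theorem~\ref{th:upper} controls squared jumps at stationarity and does not provide a mixing time.

Three questions concern the lower bound. For a given $s\ge3$, Theorem~\ref{th:lower} and Corollary~\ref{cor:upper} do not identify the exact exponent. The dimension $m$ of the factor in Theorem~\ref{th:lower} comes from a compactness argument, and we do not know whether one univariate factor works for all $s$. Finally, the theorem does not cover fully implicit methods, such as the Gauss methods with two or more stages, or words that include explicit steps. We do not know whether $2\kappa/(2\kappa+1)$ is also the barrier for all symplectic Runge--Kutta methods with a bounded number of stages.

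\end{document}
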